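# HOW LARGE A MINI-BATCH DOES POWERSGD NEED? AN EXACT THRESHOLD FOR POWERED STOCHASTIC GRADIENT METHODS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PowerSGD raises each coordinate of a stochastic gradient to a power $\gamma\in[0,1)$. Its convergence theory requires a mini-batch as large as the number of iterations, yet it is run with batches of size 128. We determine the batch size that it needs on high-dimensional least squares with correlated Gaussian data, trained for many epochs with small steps. The answer is governed by an explicit number $\Lambda_B$ that decreases with the batch size $B$. If $\Lambda_B>1$, the training loss grows exponentially, and no learning rate schedule or momentum can fit the data. If $\Lambda_B<1$, some schedule fits the data, and at batch size $2B-1$ ordinary PowerSGD converges at a linear rate. The minimal batch size depends on neither the number of iterations nor the accuracy. For weakly correlated features and small oracle noise it grows like $(1-\gamma)\sqrt{3\operatorname{tr}(H^+)/(2m)}$, where $H$ is the Hessian and $m$ is the number of examples. We also obtain the exact limiting loss curve at every batch size.

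## 1 INTRODUCTION

The Powerball function $\sigma_\gamma(z)=\operatorname{sign}(z)|z|^\gamma$ of Yuan et al. (2016) interpolates between the sign and the identity. Anonymous (2019) applied it to stochastic gradients, obtaining PowerSGD and its momentum variant PowerSGDM. The convergence theorems of that paper take the batch size $B$ equal to the number of iterations $T$, so that the gradient noise disappears. Its experiments take $B=128$.

This leaves open whether a large batch is needed on ordinary data, and how large it must be. A nonlinear function of an unbiased estimate is biased, but worst-case examples of this bias say little about typical problems. We answer the question exactly for Gaussian least squares. The obstruction comes from reusing the data. The nonlinear part of $\sigma_\gamma$ acts on the same examples in every epoch, so it does not average out. It behaves like a Gaussian force whose strength is proportional to the residual, and the flat directions of the loss amplify it.

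**Related Works:** For $\gamma=0$, Bernstein et al. (2018) proved convergence with $B=T$. Small batches suffice under assumptions that make each sign correct with probability above $1/2$ (Bernstein et al., 2019; Safaryan & Richtárik, 2021). Karimireddy et al. (2019) constructed least-squares problems on which $B=1$ fails. High-dimensional risk curves and scaling laws for signSGD are known when every step uses fresh data (Xiao et al., 2025; Kim et al., 2026). Exact theories for reused data cover updates that are linear in the stochastic gradient (Paquette et al., 2021; Fan & Wang, 2026; Nishiyama & Imaizumi, 2026).

The closest precedent for our mechanism concerns $B=1$. There the method becomes a Kaczmarz-type iteration with a mismatched adjoint (Lorenz et al., 2018). For independent features and vanishing oracle noise, our threshold is then the point at which the origin enters the non-Hermitian Wishart spectrum of Akemann et al. (2021). For $B\ge2$ the mean update is a nonlinear U-statistic of the residuals, and no such matrix is available.

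Our proofs borrow several ideas. Replacing higher Hermite components by independent Gaussian matrices comes from nonlinear random matrix theory (Pennington & Worah, 2017; Benigni & Péché, 2021). We use tree expansions as in Bayati et al. (2015) and Gaussian conditioning as in Bolthausen (2014). Our covariance equation resembles that of Sompolinsky et al. (1988). Linearizing a nonlinearity by perturbing its input is the classical idea of dithering, used for signSGD by Chen et al. (2020).

Table 1: Known batch size requirements for sign and powered gradient methods.

| Work | Setting | Batch size |
|---|---|---|
| Bernstein et al. (2018); Anonymous (2019) | smooth, bounded variance | $B=T$ suffices |
| Karimireddy et al. (2019) | $\gamma=0$, constructed data | $B=1$ can fail |
| Xiao et al. (2025) | $\gamma=0$, fresh Gaussian data | $B=1$ suffices |
| This paper | all $\gamma$, reused Gaussian data | exact threshold in $B$ |

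**Contributions:**

1. We derive the limiting loss curve of multi-epoch PowerSGD and PowerSGDM for every exponent, batch size and feature correlation structure.
2. We find the exact batch size below which no schedule or momentum fits the data, and above which some schedule does. Ordinary PowerSGD needs less than twice this batch size.
3. We show that the threshold is not determined by the spectrum of the data. For weakly correlated features we also show that PowerSGD interpolates with a larger estimation error than SGD, by a relative amount of order $B^{-2}$.

**Outline:** Section 2 defines the algorithms, Section 3 states the theorems, Section 4 works out examples, and Section 5 concludes. The proofs of the theorems are in the Supplementary Material.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $a\cdot b$ is the inner product, and $H^+$ is the pseudoinverse. Scalar functions act entrywise. $\Sigma^{(k)}$ is the entrywise $k$-th power of $\Sigma$. $Z$ is a standard Gaussian variable and $M_p=\mathbb E|Z|^p$. Every sum $\sum_k$ runs over odd $k\ge3$. Limits in $n$ are in probability, and constants $C$ do not depend on $n$.

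## 2 ALGORITHMS

### 2.1 PowerSGD

Let $g_j$ be the stochastic gradient at $x_j$. The convergence proofs of Anonymous (2019) use a learning rate proportional to $g_j\cdot\sigma_\gamma(g_j)/\|\sigma_\gamma(g_j)\|^2$, and we study the same rule. Starting from $x_0=0$, PowerSGD is

$$x_{j+1}=x_j-\frac{\eta}{\tau}u_j,\qquad u_j=\frac{g_j\cdot\sigma_\gamma(g_j)}{\|\sigma_\gamma(g_j)\|^2}\,\sigma_\gamma(g_j),\qquad \tau=\frac{M_{1+\gamma}^2}{M_{2\gamma}}, \tag{1}$$

with $u_j=0$ if $g_j=0$. The constant $\tau$ only fixes the unit of time. For $\gamma=0$ this is scaled signSGD, and for $\gamma=1$ it would be SGD.

At a fixed batch size in dimension $n$, even SGD needs $\eta=O(1/n)$. We assume $n\eta\to0$, arbitrarily slowly. A run of *duration* $t$ consists of $T=\lfloor t/\eta\rfloor$ steps.

### 2.2 PowerSGDM and general schedules

PowerSGDM sets $v_{j+1}=\beta v_j-(1-\beta)(\eta/\tau)u_j$ and $x_{j+1}=x_j+v_{j+1}$, with $v_0=0$ and fixed $\beta\in[0,1)$. It is the case $w_{ji}=1-\beta^{j-i}$ of

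$$x_j=-\frac\eta\tau\sum_{i<j}w_{ji}u_i,\qquad 0\le j\le T. \tag{2}$$

For an integer $K$, assign step $j$ to *stage* $\lfloor Kj/T\rfloor$. Call the weights *staged* if $w_{ji}$ depends only on the stages of $j$ and $i$, not on $n$, and vanishes when these stages coincide.

A *schedule* is a deterministic array of weights, bounded by some constant $W$, with the following property. For every $\delta>0$ there are staged weights $w'$, also bounded by $W$, such that

$$\limsup_{n\to\infty}\ \max_j\ \eta\sum_{i<j}|w_{ji}-w'_{ji}|\le\delta. \tag{3}$$

PowerSGD and PowerSGDM are schedules. So is $w_{ji}=w(j\eta,i\eta)$ for any continuous $w$. This covers varying learning rates of either sign and momentum with $\beta=1-\Theta(\eta)$.

## 3 CONVERGENCE ANALYSIS

We minimize $f(x)=\frac1{2m}\|A(x-x^\star)\|^2$, whose Hessian is $H=A^\top A/m$ and whose minimum is zero. The exponent $\gamma\in[0,1)$ and the batch size $B$ are fixed as $n\to\infty$.

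**Assumption 3.1** *The rows $a_1,\dots,a_m$ of $A$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^n$, and $x^\star\sim N(0,I/n)$ is independent of $A$. The matrix $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Moreover $m/n\to c\in(0,\infty)\setminus\{1\}$, and there are measures $\mu_0,\mu_3,\mu_5,\dots$ such that, for every polynomial $p$,*

$$\tfrac1n\operatorname{tr}p(H)\to\textstyle\int p\,d\mu_0,\qquad \tfrac1m\operatorname{tr}\big(\Sigma^{(k)}p(H)\big)\to\int p\,d\mu_k .$$

These traces concentrate, so the last condition always holds along a subsequence.

**Assumption 3.2** *Each step draws, independently, a uniform set $S$ of $B$ distinct examples and standard Gaussian vectors $\zeta_i$, and uses*

$$g=\frac1B\sum_{i\in S}\big(a_i\cdot(x-x^\star)\big)(a_i+\varepsilon\zeta_i).$$

*Here $\varepsilon>0$ is fixed and may be arbitrarily small.*

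This is the usual mini-batch gradient with an unbiased relative error of size $\varepsilon$. Define

$$b_k=\frac{(\gamma-1)(\gamma-3)\cdots(\gamma-k+2)}{\sqrt{k!}\,(1+\varepsilon^2)^{(k-1)/2}},\qquad \pi_j=\prod_{i=1}^{j}\frac{2i+1}{B+2i},\qquad \nu_k=\lim_{n\to\infty}\frac{\operatorname{tr}(\Sigma^{(k)}H^+)}{m}.$$

These describe the nonlinearity, the batch size and the data, respectively. Our results are stated in terms of

$$\Lambda_B=\sum_k b_k^2\,\pi_{(k-1)/2}^2\,\nu_k,\qquad \overline\Lambda_B=\sum_k b_k^2\,\pi_{k-1}\,\nu_k,\qquad B^\star=\min\{B:\Lambda_B<1\}. \tag{4}$$

The $\nu_k$ are bounded, and $\sum_kb_k^2\le\pi/2-1$ by comparison with the series of $\arcsin 1$. Hence $\Lambda_B$ decreases strictly to zero and $B^\star$ is finite.

### 3.1 Convergence analysis of PowerSGD and PowerSGDM

For $\rho\sim N(0,I_B)$, and standard Gaussians $Z,Z'$ with correlation $\varrho$, put

$$\psi_k(z)=\mathbb E\big[\rho_1^k/\|\rho\|^{k-1}\,\big|\,\rho_1=z\big],\qquad F_k(\varrho)=\mathbb E[\psi_k(Z)\psi_k(Z')].$$

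To a positive semidefinite kernel $Q$ we associate

$$\Xi_k(t,t')=b_k^2\sqrt{Q(t,t)Q(t',t')}\;F_k\!\left(\frac{Q(t,t')}{\sqrt{Q(t,t)Q(t',t')}}\right), \tag{5}$$

read as zero if the square root vanishes. Finally, let $\Gamma_k(t)=\int\lambda e^{-t\lambda}\,d\mu_k(\lambda)$, including $k=0$.

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, run PowerSGD or PowerSGDM for duration $t$. Then $f(x_T)\to\frac12Q(t,t)$, where $Q$ is the unique continuous positive semidefinite solution of*

$$Q(t,t')=\Gamma_0(t+t')+\sum_k\int_0^t\!\!\int_0^{t'}\Gamma_k(t-v+t'-v')\,\Xi_k(v,v')\,dv'\,dv. \tag{6}$$

1. *If $\overline\Lambda_B<1$, then $Q(t,t)\le Ce^{-2pt}$ for some $p>0$. This holds for every $B\ge2B^\star-1$.*
2. *If $\Lambda_B>1$, then $Q(t,t)\ge e^{2pt}$ for some $p>0$ and all large $t$.*

The proof is in Supplementary Material B.1.

**Remark 3.1** *A batch size independent of $T$ therefore gives a linear rate. The momentum parameter $\beta$ does not appear in (6).*

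### 3.2 The exact threshold over all schedules

**Theorem 3.2** *Suppose that Assumptions 3.1 and 3.2 hold.*

1. *If $\Lambda_B>1$, there is $f_{\min}>0$ such that every schedule, of every duration, satisfies $\mathbb P(f(x_T)\ge f_{\min})\to1$.*
2. *If $\Lambda_B<1$, then for every $\delta>0$ some schedule satisfies $\mathbb P(f(x_T)\le\delta)\to1$.*

The proof, with an explicit $f_{\min}$, is in Supplementary Material B.2.

**Remark 3.2** *For $c>1$, the mean of the inverse Wishart distribution gives $\nu_k=\lim\operatorname{tr}(\Sigma^{-1}\Sigma^{(k)})/(m-n)$. SGD recovers $x^\star$ as soon as $m>n$. To leading order, powered methods need*

$$m>n+\sum_k b_k^2\,\pi_{(k-1)/2}^2\operatorname{tr}\big(\Sigma^{-1}\Sigma^{(k)}\big).$$

**Remark 3.3** *The theorems concern the learning rate (1) with small steps, and $n\to\infty$ is taken before $t\to\infty$. We use $\varepsilon>0$ to make the mean update Lipschitz. The numbers $\Lambda_B$ and $\overline\Lambda_B$ are continuous at $\varepsilon=0$, but we do not prove the theorems there. The borderline $\Lambda_B=1$, which occurs for at most one $B$, is not treated. The schedule in part 2 serves to prove sharpness and is not meant for practical use.*

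## 4 EXAMPLES

### 4.1 Weakly correlated features

Call the features *weakly correlated* if $\max_{i\ne j}|\Sigma_{ij}|\to0$. This still allows an arbitrarily large condition number. For $k\ge3$, bounding row sums gives $\|\Sigma^{(k)}-I\|\le\lambda_+^2\max_{i\ne j}|\Sigma_{ij}|\to0$. Hence $\mu_k=\mu_0/c$, and every $\nu_k$ equals $\nu=\lim\operatorname{tr}(H^+)/m$. Separating the term $k=3$ in (4), we find

$$\Lambda_B=\nu\left[\frac{3(1-\gamma)^2}{2(1+\varepsilon^2)^2(B+2)^2}+O(B^{-4})\right],\qquad \overline\Lambda_B=\nu\left[\frac{5(1-\gamma)^2}{2(1+\varepsilon^2)^2(B+2)(B+4)}+O(B^{-4})\right].$$

Therefore

$$B^\star\sim\frac{1-\gamma}{1+\varepsilon^2}\sqrt{\frac{3\nu}2}\qquad(\nu\to\infty),$$

and ordinary PowerSGD needs at most $(\sqrt{5/3}+o(1))B^\star$. For the values $B=128$ and $\gamma=0.8$ used by Anonymous (2019), we have $\overline\Lambda_B\le\nu\,[b_3^2\pi_2+(\pi/2-1)\pi_4]<10^{-5}\nu$. In this model, those settings converge whenever $\nu\le10^5$.

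### 4.2 Same spectrum, different thresholds

Take $m=2n$ and $\Sigma=\begin{pmatrix}I&\varrho\, O\\ \varrho\, O^\top&I\end{pmatrix}$, where $O$ is orthogonal and $0<\varrho<1$. The eigenvalues are $1\pm\varrho$ for every $O$.

If $O=I$, then $\nu_k=(1-\varrho^{k+1})/(1-\varrho^2)\le(k+1)/2$. At $B=3$ we have $\pi_{(k-1)/2}=3/(k+2)$, so $\Lambda_3\le\frac{18}{25}(\pi/2-1)<1$. Thus $B^\star\le3$ for all $\varrho$ and $\gamma$.

If instead the entries of $O$ tend to zero uniformly, then $\nu=1/(1-\varrho^2)$. Now $B^\star$ grows like the square root of the condition number of $\Sigma$. In particular, for each $\gamma<1$, every fixed batch size fails on some Gaussian problem with twice as many examples as parameters.

### 4.3 Generalization

For $c<1$, SGD finds the interpolating solution of minimal norm, and its estimation error $\|x-x^\star\|^2$ tends to $1-c$. When $\Sigma=I$, this is the test mean squared error.

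**Corollary 4.1** *Let $c<1$, let the features be weakly correlated, and let $\overline\Lambda_B<1$. Then PowerSGD and PowerSGDM satisfy*

$$\frac{1-c}{1-\Lambda_B}\le\lim_{t\to\infty}\lim_{n\to\infty}\|x_T-x^\star\|^2\le\frac{1-c}{1-\overline\Lambda_B}.$$

The proof is in Supplementary Material B.3.

## 5 CONCLUSION

On Gaussian least squares, the batch size that powered gradient methods need is set by the exponent and the data through (4). No schedule compensates for a smaller batch, and less than twice that batch size already gives linear convergence. Locating the threshold of ordinary PowerSGD exactly between $B^\star$ and $2B^\star-1$ is now a question about the deterministic equation (6). Non-adaptive learning rates and nonlinear models remain open.

# Supplementary Material

## A REDUCTION TO A COVARIANCE RECURSION

Write $y=x-x^\star$, $r=Ay$, $|r|=\|r\|/\sqrt m$ and $\hat\rho=\rho/\|\rho\|$. A batch $S$ is an ordered tuple of distinct indices, and $\mathbb E_S$ averages over batches. The rows of $A$ and entries of $r$ in the batch form $A_S$ and $r_S$. The $h_k$ are the orthonormal Hermite polynomials.

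Standard Gaussian estimates give, with probability tending to one,

$$\max_i\|a_i\|^2\le2n,\qquad \max_{i,j}|a_{ij}|\le C\sqrt{\log n},\qquad \operatorname{spec}H\subset\{0\}\cup[L_-,L_+],$$

for fixed $0<L_-<L_+$. So every $\mu_k$ is supported in this set, and $\nu_k=\int_{\lambda>0}\lambda^{-1}d\mu_k$. The Schur product theorem gives $\lambda_-I\preceq\Sigma^{(k)}\preceq\lambda_+I$, and hence $\mu_k\le(\lambda_+/c)\mu_0$.

We use three published estimates.

- **(P)** For a standard Gaussian vector $X$, smooth $F$ and $q\ge2$, we have $\mathbb E|F(X)-\mathbb EF(X)|^q\le C_q\,\mathbb E\|\nabla F(X)\|^q$ (Pisier, 1986).
- **(T)** Let $X_1,\dots,X_{n'}$, with $n'\ge2n$, be i.i.d. centered isotropic vectors in $\mathbb R^n$ such that $\mathbb E|v\cdot X_1|^8\le C$ for all unit $v$. Then $\|\frac1{n'}\sum_i X_iX_i^\top\|\le C'(1+\max_i\|X_i\|^2/n')$ with probability at least $1-1/n$ (Tikhomirov, 2018, Corollary 2).
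- **(G)** Let each edge of a connected multigraph without bridges carry an $n\times n$ matrix. The sum, over all labelings of the vertices, of the product of the corresponding entries is at most $n$ times the product of the operator norms in absolute value (Mingo & Speicher, 2012).

### A.1 The mean update

Let $\Psi:\mathbb R^B\to\mathbb R$ be smooth with mean zero under the standard Gaussian law, and put $\|\Psi\|_*=(\mathbb E\|\nabla\Psi\|^8)^{1/8}$. Applying $\Psi$ to each column of $A_S$ gives a vector $\Psi(A_S)\in\mathbb R^n$. Define $T_\Psi w=\mathbb E_S[w_S\Psi(A_S)]$, where $w$ has norm $(\mathbb E_Sw_S^2)^{1/2}$.

**Lemma A.1** $\mathbb E\|T_\Psi\|^2\le C\|\Psi\|_*^2$.

*Proof:* Normalize $\|\Psi\|_*=1$. We have $\|T_\Psi\|^2=\|\mathbb E_S\Psi(A_S)\Psi(A_S)^\top\|$. Average over ways of choosing $\lfloor m/B\rfloor$ disjoint batches. It then suffices to bound $\mathbb E\|\frac1{n'}\sum_{i\le n'}X_iX_i^\top\|$, where $n'=\max(m,2n)$ and the $X_i$ are independent copies of $X=\Psi(A_S)$.

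Each column of $A_S$ is standard Gaussian. So (P) and Jensen's inequality give $\mathbb E|v\cdot X|^8\le C$ for unit $v$, and (P) also gives $\operatorname{Var}\|X\|^2\le Cn$. Hence $\mathbb E\|X\|^4\le Cn^2$ and

$$\mathbb E\max_i\|X_i\|^2\le\mathbb E\|X\|^2+(n'\operatorname{Var}\|X\|^2)^{1/2}\le Cn.$$

Add to $X$ an independent centered Gaussian vector that makes its covariance a fixed multiple of $I$. This preserves the bounds above and, by Jensen's inequality, can only increase the expected norm. Now apply (T). The sample covariance has expected squared Frobenius norm at most $Cn$. By Cauchy–Schwarz, the exceptional event therefore contributes at most $\sqrt{Cn}\sqrt{1/n}$. ∎

For smooth $\varphi$ with $\mathbb E\varphi(Z)=0$, define

$$N_\varphi(r)=\frac1B\,\mathbb E_S\big[\|r_S\|\,\varphi(A_S^\top\hat r_S)\big],\qquad \|\varphi\|_\dagger=\sum_{j=1}^{B+3}\big(\mathbb E|\varphi^{(j)}(Z)|^{16}\big)^{1/16}.$$

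**Lemma A.2** *There is $L_\varphi$, depending only on $A$, with $\mathbb EL_\varphi\le C\|\varphi\|_\dagger$, such that for all $w,r,r'$ and all unit vectors $\omega_S\in\mathbb R^B$,*

$$\big\|\mathbb E_S[w_S\,\varphi(A_S^\top\omega_S)]\big\|\le L_\varphi(\mathbb E_Sw_S^2)^{1/2},\qquad \|N_\varphi(r)-N_\varphi(r')\|\le L_\varphi|r-r'|.$$

*Proof:* Let $\chi$ be smooth, supported in $[1/2,2]$, with $\chi(1)=1$. Expand $\rho\mapsto\chi(\|\rho\|)\varphi(\hat\rho\cdot a)$ on $[-\pi,\pi]^B$ in the real Fourier basis $c_\ell(\rho)=\cos(\ell\cdot\rho)+\sin(\ell\cdot\rho)$, $\ell\in\mathbb Z^B$. For unit $\omega$ this gives

$$\varphi(\omega\cdot a)=\sum_\ell c_\ell(\omega)\Psi_\ell(a),$$

and each $\Psi_\ell$ has Gaussian mean zero. Integrating by parts $B+2$ times and using Hölder's inequality, we get $\|\Psi_\ell\|_*\le C(1+\|\ell\|)^{-B-2}\|\varphi\|_\dagger$.

Now $|c_\ell|\le2$, the map $\rho\mapsto\|\rho\|c_\ell(\hat\rho)$ is $C(1+\|\ell\|)$-Lipschitz, and $\mathbb E_S\|r_S\|^2=B|r|^2$. Both inequalities therefore hold with $L_\varphi=C\sum_\ell(1+\|\ell\|)\|T_{\Psi_\ell}\|$. Lemma A.1 bounds its mean. ∎

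Define $\phi$ by

$$z+\phi(z)=\frac{\sqrt{1+\varepsilon^2}}{M_{1+\gamma}}\;\mathbb E\,\sigma_\gamma\!\left(\frac{z+\varepsilon Z}{\sqrt{1+\varepsilon^2}}\right).$$

It is odd and smooth, with bounded derivatives. The coefficients $\alpha_k=\sqrt{k!}\,\mathbb E[\sigma_\gamma(Z)h_k(Z)]$ satisfy $\alpha_1=M_{1+\gamma}$ and $\alpha_{k+2}=(\gamma-k)\alpha_k$. This follows from Gaussian integration by parts and the distributional identity $z\sigma_\gamma'=\gamma\sigma_\gamma$. Mehler's formula then gives $\phi=\sum_kb_kh_k$. Put

$$D(y)=Hy+N_\phi(Ay).$$

**Lemma A.3** *Let $u$ be the vector in (1) computed at $x^\star+y$. Then $\sup_{y\ne0}\|\tau^{-1}\mathbb E_{S,\zeta}u-D(y)\|/\|y\|\to0$.*

*Proof:* Given $S$, let $z=A_S^\top\hat r_S$ and $\tilde z=(z+\varepsilon\zeta)/\sqrt{1+\varepsilon^2}$, with $\zeta\sim N(0,I_n)$. By homogeneity, in distribution,

$$u=\frac{\sqrt{1+\varepsilon^2}\,\|r_S\|}{B}\,\theta\,\sigma_\gamma(\tilde z),\qquad \theta=\frac{\sum_j|\tilde z_j|^{1+\gamma}}{\sum_j|\tilde z_j|^{2\gamma}}.$$

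If $\theta$ were the constant $\bar\theta=M_{1+\gamma}/M_{2\gamma}$, the mean of $u$ would be exactly $\tau D(y)$.

We first show that $\mathbb E_\zeta(\theta-\bar\theta)^2\to0$, uniformly over $S$ and the direction $\omega=\hat r_S$. Let $q\in\{1+\gamma,2\gamma\}$. For fixed $S$ and $\omega$ we have $z\sim N(0,\Sigma)$. By (P), $\mathbb E_\zeta\frac1n\sum_j|\tilde z_j|^q$ then differs from $M_q$ by $O(n^{-1/2})$ in every moment norm. This quantity is $C$-Lipschitz in $\omega$ when $\max_i\|a_i\|^2\le2n$. A union bound over the at most $m^B$ batches and a finite net of directions makes the convergence uniform. The variance over $\zeta$ of $\frac1n\sum_j|\tilde z_j|^q$ is $O(\log^2n/n)$. Also $\theta\le\max_j|\tilde z_j|^{1-\gamma}$, so $\mathbb E_\zeta\theta^4=O(\log^2n)$. The claim follows from the Chebyshev and Cauchy–Schwarz inequalities.

Given $z$, the coordinates of $\sigma_\gamma(\tilde z)$ are independent with bounded variances. So the vector $\operatorname{Cov}_\zeta(\theta,\sigma_\gamma(\tilde z))$ has norm $o(1)$, and replacing $\theta$ by $\mathbb E_\zeta\theta$ changes the mean of $u$ by $o(1)|r|$. Replacing $\mathbb E_\zeta\theta$ by $\bar\theta$ also costs $o(1)|r|$, by the first bound of Lemma A.2 applied to $z+\phi(z)$. ∎

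### A.2 Polynomial recursions

For fixed real numbers $w_{sl}$ and $y_0=-x^\star$, consider

$$y_s=y_0-\sum_{l<s}w_{sl}(Hy_l+\xi_l),\qquad r_s=Ay_s,\qquad 0\le s\le K. \tag{7}$$

Solving the linear part gives $y_s=q_s(H)y_0+\sum_{l<s}q_{sl}(H)\xi_l$ for fixed polynomials $q_s,q_{sl}$. We will establish limits of the form

$$y_0\cdot p(H)y_0\to\int p\,d\mu_0,\quad y_0\cdot p(H)\xi_s\to0,\quad \xi_s\cdot p(H)\xi_{s'}\to\sum_k\Xi_k(s,s')\int p\,d\mu_k \tag{8}$$

for all polynomials $p$. They imply $y_s\cdot Hy_{s'}\to Q(s,s')$, where

$$Q(s,s')=\int\lambda q_sq_{s'}\,d\mu_0+\sum_k\sum_{l<s,\ l'<s'}\Xi_k(l,l')\int\lambda q_{sl}q_{s'l'}\,d\mu_k. \tag{9}$$

A *diagram* is a finite bipartite forest with row vertices and column vertices. Each edge $e$ has a degree $k_e\ge1$, and column vertices may carry marks. At each column vertex, the sum of the incident degrees plus the number of marks must be even. If the forest has $\kappa$ trees and $E$ edges, its *value* is

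$$n^{-\kappa-E/2}\sum_{\text{labelings}}\ \prod_e\big(h_{k_e}(A)\big)_{i(e)j(e)}\prod_{\text{marks}}\sqrt n\,x^\star_j .$$

Row vertices take arbitrary labels $i\le m$ and column vertices take arbitrary labels $j\le n$. In the *Gaussian model*, each matrix $h_k(A)$ with $k\ge2$ is replaced by a matrix $W_k$ with i.i.d. $N(0,\Sigma^{(k)})$ rows. The $W_k$ are independent of each other and of $(A,x^\star)$.

**Lemma A.4** *The expected value of a diagram is $O(1)$ in both models, and the two expectations differ by $o(1)$.*

*Proof:* Fix which row labels coincide. If they form $R$ classes, there are at most $m^R$ choices of row labels, and all give the same expectation.

By the moment–cumulant formula, this expectation is a sum over partitions of the edges into blocks. Each block lies in one row class and has at least two edges, because the rows are independent and the $h_k$ are centered. The joint cumulant of a block is a linear combination of products of entries of $\Sigma$ along *connected* multigraphs on the block, in which $e$ has degree $k_e$ (Peccati & Taqqu, 2011). Wick's formula pairs the marks through the identity matrix.

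Each term thus defines a multigraph on the column vertices. All its degrees are even, so it has no bridge. If it has $R'$ components, (G) bounds the sum over column labels by $Cn^{R'}$.

Now form the bipartite multigraph whose vertices are the $R$ row classes and the $R'$ components, with one edge for each block. Each tree of the forest maps into one of its components, so it has at most $\kappa$ components. Hence

$$R+R'\le\kappa+\#\text{blocks}\le\kappa+E/2,$$

and the second inequality is strict unless all blocks are pairs. So every term is $O(1)$, and terms with a larger block are $O(n^{-1/2})$. The remaining terms involve only the covariances $\mathbb E[h_k(a_{ij})h_{k'}(a_{ij'})]=\mathbf 1_{k=k'}\Sigma_{jj'}^k$. Their sum is exactly the expectation in the Gaussian model. ∎

**Lemma A.5** *In (7), let $\xi_s=\frac1m\sum_kh_k(A)^\top p_{sk}(r_s)$, with finitely many nonzero polynomials $p_{sk}$.*

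1. *The joint empirical moments of the entries of $(r_0,\dots,r_K)$ converge to those of a centered Gaussian vector $(R_0,\dots,R_K)$ with covariance $Q$. The relations (8) and (9) hold with $\Xi_k(s,s')=\mathbb E[p_{sk}(R_s)p_{s'k}(R_{s'})]$.*
2. *For all integers $k\ge1$ and $d\ge0$, the vector $\frac1mh_k(A)^\top r_s^d$ has Euclidean norm bounded in probability and $\ell_4$-norm tending to zero.*

*Proof:* Expand the recursion for $\sqrt n\,y_s$ and $r_s$ in indices. Each matrix product contributes one edge and a factor $n^{-1/2}$, up to bounded powers of $n/m$. Each column index joins exactly two objects, each of which is a mark or an edge of odd degree. So the empirical moments, the forms in (8), and their products are linear combinations of diagrams with bounded coefficients.

The same holds for $\frac1n\sum_j(\sqrt n\,v_j)^q$, where $v$ is the vector in part 2 and $q\in\{2,4\}$. Part 2 follows from Lemma A.4.

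By Lemma A.4, each quantity in part 1 has asymptotically the same first two moments in both models, and has a bounded fourth moment. It therefore suffices to prove convergence in probability in the Gaussian model.

In that model, apply Gram–Schmidt to $p_{0k}(r_0),p_{1k}(r_1),\dots$ for each $k$. This gives orthonormal vectors $o_{0k},o_{1k},\dots$, completed by a fixed rule in case of dependence. Put $\zeta_{sk}=W_k^\top o_{sk}$. The vector $o_{sk}$ is determined by $A$, $x^\star$ and the $\zeta_{lk'}$ with $l<s$. By rotation invariance, the $\zeta_{sk}$ are therefore independent $N(0,\Sigma^{(k)})$ vectors, independent of $(A,x^\star)$. Moreover,

$$\xi_s=\sum_k\sum_{l\le s}c_{slk}\frac{\zeta_{lk}}{\sqrt m},\qquad \sum_lc_{slk}c_{s'lk}=\frac1m\,p_{sk}(r_s)\cdot p_{s'k}(r_{s'}). \tag{10}$$

Given $A$, the bilinear forms of $p(H)$ in the vectors $y_0$ and $\zeta_{lk}/\sqrt m$ concentrate around their means. By Assumption 3.1, the diagonal forms tend to $\int p\,d\mu_0$ and $\int p\,d\mu_k$, and the others tend to zero.

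Any finite family of the vectors $AH^jy_0$ and $AH^j\zeta_{lk}/\sqrt m$ has a joint law invariant under the orthogonal group of $\mathbb R^m$. Its Gram matrix divided by $m$ converges. Such a family is distributed as a uniform orthonormal frame times the square root of its Gram matrix. Its empirical moments therefore satisfy Wick's formula in the limit.

We now induct on $s$. Suppose the moment statement holds for $r_0,\dots,r_{s-1}$. By (10), the coefficients of $\xi_0,\dots,\xi_{s-1}$ are bounded in probability, and (8) holds for these vectors. This gives (9) up to index $s$. The vectors $r_0,\dots,r_s$ are linear combinations of the family above, with coefficients bounded in probability. By multilinearity they also satisfy Wick's formula in the limit. ∎

### A.3 Staged schedules

**Proposition A.6** *In (7), let $\xi_s=N_\phi(r_s)$. Then (8) and (9) hold, with $\Xi_k$ obtained from $Q$ by (5).*

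*Proof:* Let $r$ be a residual produced by a polynomial recursion, with limiting variance $v^2$, and let $\delta>0$. We claim that there are polynomials $p_k$, finitely many of them nonzero, such that

$$\sum_k\mathbb E\big(p_k(vZ)-b_kv\psi_k(Z)\big)^2\le\delta^2,\qquad \limsup_n\mathbb P\Big(\big\|N_\phi(r)-\tfrac1m\textstyle\sum_kh_k(A)^\top p_k(r)\big\|>\delta\Big)\le\delta. \tag{11}$$

If $v=0$, take $p_k=0$. Otherwise we make three approximations.

First, polynomials are dense in Gaussian Sobolev spaces. Taking odd parts and removing the linear component, we can approximate $\phi$ in $\|\cdot\|_\dagger$, and hence in $L^2$, by a finite sum $\phi^\circ=\sum_kb_k^\circ h_k$. Lemma A.2 controls $N_\phi-N_{\phi^\circ}$.

Second, the addition formula for Hermite polynomials gives a finite sum over multi-indices $\mathbf k=(k_1,\dots,k_B)$:

$$\|\rho\|\phi^\circ(\hat\rho\cdot a)=\sum_{\mathbf k}c_{\mathbf k}(\rho)\prod_{l=1}^Bh_{k_l}(a_l),\qquad c_{\mathbf k}(\rho)=b^\circ_{|\mathbf k|}\sqrt{|\mathbf k|!/\mathbf k!}\;\|\rho\|\,\hat\rho^{\,\mathbf k}.$$

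Replace each $c_{\mathbf k}$ by a polynomial $\tilde c_{\mathbf k}$ that is close to it in $L^2(N(0,v^2I_B))$. By Lemma A.5, $\mathbb E_S(c_{\mathbf k}-\tilde c_{\mathbf k})^2(r_S)$ converges to the squared distance in this space. Lemma A.1 then controls the error.

Third, each monomial of $\tilde c_{\mathbf k}$ contributes a vector with coordinates $\mathbb E_S\prod_lr_{i_l}^{d_l}h_{k_l}(a_{i_lj})$. Remove the requirement that the $i_l$ be distinct by inclusion–exclusion. By Lemma A.5 and the bound on $\max|a_{ij}|$, each term with merged indices is $O(m^{-1}\log^Cn)$ in probability, uniformly in $j$. Its Euclidean norm therefore tends to zero. Up to a factor tending to one, what remains is the entrywise product of the $B$ vectors $\frac1mh_{k_l}(A)^\top r^{d_l}$.

If at least two of the $k_l$ are nonzero, this product tends to zero in norm by part 2 of Lemma A.5 and Hölder's inequality. Otherwise, all factors but one tend to Gaussian moments. The surviving terms sum to $\frac1m\sum_kh_k(A)^\top p_k(r)$, where

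$$p_k(z)=\frac1B\sum_{l=1}^B\mathbb E\big[\tilde c_{k\mathbf e_l}(\rho)\mid\rho_l=z\big],\qquad\rho\sim N(0,v^2I_B),$$

and $\mathbf e_l$ is the $l$-th unit multi-index. With $c$ in place of $\tilde c$, the right side equals $b_k^\circ v\psi_k(z/v)$. Jensen's inequality now gives (11).

Use (11) successively for $s=0,\dots,K$ to build a polynomial recursion. It satisfies the true recursion up to errors that are small in probability. The Lipschitz constant of $D$ is bounded in probability by Lemma A.2. So the two recursions become close in probability as $\delta\to0$.

Finally, $|\psi_k(z)|\le|z|$ and $\sum_kb_k^2<\infty$. Hence (5) is continuous in $Q$, with a summable bound over $k$. By (11) and induction on $s$, the limits in Lemma A.5 converge as $\delta\to0$ to the solution of (5) and (9). ∎

**Lemma A.7** *Consider a schedule of duration $t$, and staged weights $w'$ with $K$ stages satisfying (3). Let $y_s$ be the recursion of Proposition A.6, where $w_{sl}$ is $t/K$ times the value of $w'$ on stages $s,l$. For every $\delta'>0$ and large $n$, with probability at least $1-\delta'$,*

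$$\max_{j\le T}\ \mathbb E\big[\|x_j-x^\star-y_{\lfloor Kj/T\rfloor}\|^2\,\big|\,A,x^\star\big]\le C\delta^2+o(1).$$

*The constant $C$ depends on $\delta'$, $W$ and $t$, but not on $K$.*

*Proof:* Work on an event of probability at least $1-\delta'$ on which $D$ is $C$-Lipschitz, $\|H\|\le L_+$, $\|x^\star\|\le2$, $\max_i\|a_i\|^2\le2n$, and the error in Lemma A.3 is $o(1)$. All expectations below are conditional on $(A,x^\star)$.

Write $u_i/\tau$ as $D(x_i-x^\star)$, plus the error of Lemma A.3, plus a martingale difference. Since $\|u_i\|\le\|g_i\|$, the last term has conditional second moment at most $Cn\|x_i-x^\star\|^2$. The martingale part of (2) thus has second moment at most $Cn\eta\cdot\eta\sum_{i<j}\mathbb E\|x_i-x^\star\|^2$.

Gronwall's inequality first bounds $\mathbb E\|x_j-x^\star\|^2$ and $\|y_s\|^2$ by $C$. Let $E_j$ be the expectation in the statement. Subtracting the two recursions and using $n\eta\to0$, we get

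$$E_j\le C\eta\sum_{i<j}E_i+C\delta^2+o(1).$$

A second application of Gronwall's inequality proves the lemma. ∎

## B PROOFS OF THE MAIN RESULTS

Since $\psi_k$ is odd, Mehler's formula shows that $F_k$ is an odd power series with nonnegative coefficients. For $\rho\sim N(0,I_B)$, the norm $\|\rho\|$ is independent of $\hat\rho$, and $B\,\mathbb E\hat\rho_1^{2j+2}=\pi_j$. Therefore

$$F_k'(0)=\big(\mathbb E[\|\rho\|^2\hat\rho_1^{k+1}]\big)^2=\pi_{(k-1)/2}^2,\qquad F_k(1)\le\mathbb E[\|\rho\|^2\hat\rho_1^{2k}]=\pi_{k-1}\le1. \tag{12}$$

For $p>-L_-$, put

$$G_k(p)=\int_{\lambda>0}\frac{\lambda\,d\mu_k}{(\lambda+p)^2}=\int_0^\infty\!\!\int_0^\infty e^{-p(v+v')}\Gamma_k(v+v')\,dv\,dv',$$

including $k=0$. Let $G=\sum_kb_k^2\pi_{(k-1)/2}^2G_k$ and $\overline G=\sum_kb_k^2\pi_{k-1}G_k$. These functions are continuous, with $G(0)=\Lambda_B$ and $\overline G(0)=\overline\Lambda_B$.

### B.1 Convergence of PowerSGD and PowerSGDM (Proof of Theorem 3.1)

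*Proof:* **The limit.** Both algorithms satisfy (3) with $\delta=t/K$, for the staged weights equal to one between distinct stages. In (9) we then have

$$q_s=(1-\delta\lambda)^s,\qquad q_{sl}=-\delta(1-\delta\lambda)^{s-1-l}. \tag{13}$$

Regard the solution as a step function $Q_K$ on $[0,t]^2$. By Proposition A.6 and Lemma A.7, its values approximate the forms $(x_j-x^\star)\cdot H(x_{j'}-x^\star)$ to within $O(1/K)$ in probability, uniformly in the two times. The $Q_K$ are deterministic, so they form a uniformly Cauchy sequence. These forms converge to its limit $Q$.

The jumps of $Q_K$ are $O(1/K)$, so $Q$ is continuous. It is positive semidefinite as a limit of Gram kernels. The Riemann sums in (9) converge to (6). When $\delta L_+\le1$, all coefficients in (9) are nonnegative, so induction gives $Q_K\ge0$. Thus $Q\ge0$ pointwise.

For uniqueness, any continuous positive semidefinite solution has positive semidefinite $\Xi_k$, and hence $Q(t,t)\ge\Gamma_0(2t)>0$. Also $|\psi_k'|\le k$, so $|F_k'|\le k^2$, and $\sum_kk^2b_k^2<\infty$. The integrand of (6) is therefore locally Lipschitz in $Q$, and Gronwall's inequality applies.

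**Part 1.** Choose $p\in(0,L_-)$ with $\overline G(-p)<1$, and let $Y(t)=\sup_{v\le t}e^{2pv}Q(v,v)$. By (12),

$$\Xi_k(v,v')\le b_k^2\pi_{k-1}Y(t)e^{-p(v+v')}\qquad(v,v'\le t).$$

Since $\Gamma_0(0)=1$, equation (6) gives $Y(t)\le1+\overline G(-p)Y(t)$. Hence $Y$ is bounded.

Next, the $i$-th factor of $\pi_j$ is $(1+\frac{B-1}{2i+1})^{-1}$. At batch size $2B-1$, the factors numbered $2i-1$ and $2i$ are both at most the $i$-th factor at batch size $B$. So $\overline\Lambda_{2B-1}\le\Lambda_B$. As $\overline\Lambda_B$ is decreasing, it is below one for all $B\ge2B^\star-1$.

**Part 2.** Define $\Gamma(v,v')=\sum_kb_k^2\pi_{(k-1)/2}^2\Gamma_k(v+v')$ on the positive quadrant, and let $*$ denote convolution there. Since $Q\ge0$, (6) and (12) give

$$Q(t,t')\ge\Gamma_0(t+t')+(\Gamma*Q)(t,t').$$

Also $\Gamma_0(t+t')\ge\Gamma(t,t')/C$, because $\mu_k\le C\mu_0$. By iteration, $Q\ge\Gamma^{*j}/C$ for every $j\ge1$.

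Choose $p>0$ with $G(p)>1$. Then $P(v,v')=e^{-p(v+v')}\Gamma(v,v')/G(p)$ is a bounded probability density with exponential tails. By symmetry its mean has the form $(\bar v,\bar v)$. For $j=\lfloor t/\bar v\rfloor$, the local central limit theorem for bounded densities gives $P^{*j}(t,t)\ge1/(Cj)$ when $t$ is large. Hence

$$Q(t,t)\ge e^{2pt}\,G(p)^j/(C^2j)\ge e^{2pt}$$

for large $t$. ∎

### B.2 The exact threshold (Proof of Theorem 3.2)

*Proof of part 1:* Fix $p>0$ with $G(p)>1$, and consider the recursion of Proposition A.6 with arbitrary weights. Put $U=\sum_lw_{Kl}y_l$ and $\xi=\sum_lw_{Kl}\xi_l$, so that

$$y_0-\xi=HU+y_K.$$

Let $J=H^{1/2}(H+pI)^{-1}$ and $\alpha^2=\lim U\cdot HU=\sum_{l,l'}w_{Kl}w_{Kl'}Q(l,l')$, with $\alpha\ge0$. We estimate $\|J(y_0-\xi)\|$ in two ways. By the triangle inequality,

$$\|J(y_0-\xi)\|\le\|H^{1/2}U\|+\frac{\|H^{1/2}y_K\|}p\to\alpha+\frac{\sqrt{Q(K,K)}}p .$$

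For the other estimate, (8) extends to continuous functions of $H$ by polynomial approximation. By (12) and the Schur product theorem, the matrix $\Xi_k-b_k^2\pi_{(k-1)/2}^2Q$ is positive semidefinite. Therefore

$$\|J(y_0-\xi)\|^2\to G_0(p)+\sum_kG_k(p)\sum_{l,l'}w_{Kl}w_{Kl'}\Xi_k(l,l')\ \ge\ G_0(p)+G(p)\alpha^2 .$$

By Cauchy–Schwarz, $\sqrt{G_0+G\alpha^2}\ge\sqrt{G_0(1-1/G)}+\alpha$. Comparing the two estimates, $\alpha$ cancels and

$$Q(K,K)\ge p^2G_0(p)\big(1-1/G(p)\big).$$

This bound depends on neither the weights nor $K$. By Lemma A.7, the final iterate of any schedule is approximated arbitrarily well by such recursions. Part 1 follows with

$$f_{\min}=\tfrac14\,p^2G_0(p)\big(1-1/G(p)\big).\qquad∎$$

*Proof of part 2:* A staged schedule may evaluate $D$ at $y_0$ plus any fixed linear combination of earlier values of $D$. We use this freedom to remove the nonlinear part of $F_k$.

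**The linear recursion.** Fix a step $\delta_0\le1/L_+$ in (13). Let $Q^{\rm lin}$ solve (9) with $\Xi_k=b_k^2\pi_{(k-1)/2}^2Q^{\rm lin}$. By induction, it is positive semidefinite. The coefficients of $\Xi_k$ in (9) are nonnegative and sum to at most $\nu_k$. Induction therefore gives $Q^{\rm lin}(s,s)\le1/(1-\Lambda_B)$. The coefficients decay geometrically in $s-l$ and $s'-l'$, so

$$\limsup_sQ^{\rm lin}(s,s)\le\Lambda_B\limsup_sQ^{\rm lin}(s,s).$$

Thus $Q^{\rm lin}(s,s)\to0$. Fix $K_0$ with $Q^{\rm lin}(K_0,K_0)<\delta$.

**Perturbation directions.** Write $\langle v,v'\rangle_H=\lim v\cdot Hv'$ for vectors produced by the recursion, and $\|v\|_H$ for the associated seminorm. Let $R$ be a large integer. Begin with $R^3$ stages of the form $y_{l+1}=y_l-D(y_l)$. By (8),

$$\Big\|\sum_lc_lD(y_l)\Big\|_H^2\ge\int\lambda^3\Big(\sum_lc_l(1-\lambda)^l\Big)^2d\mu_0.$$

The limiting spectral law of a sample covariance matrix has a density on $(0,\infty)$ (Silverstein & Choi, 1995). So the right side is positive unless all $c_l$ vanish. Suitable fixed combinations of the $D(y_l)$ thus give vectors $d_1,\dots,d_{R^3}$ that are orthonormal for $\langle\cdot,\cdot\rangle_H$.

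**The schedule.** Restart from $\bar y_0=y_0$, and for $s<K_0$ set

$$\bar y_{s+1}=\bar y_s-\frac{\delta_0}{2R^3}\sum_{i\le R^3}\sum_\pm D(\bar y_s\pm Rd_i)=\bar y_s-\delta_0(H\bar y_s+\bar\xi_s).$$

Here $\bar\xi_s$ is the average of the corresponding values of $N_\phi$. Giving each evaluation its own stage makes this a staged schedule with final iterate $\bar y_{K_0}$. By Proposition A.6, $\bar Q(s,s')=\langle\bar y_s,\bar y_{s'}\rangle_H$ satisfies (9). In it, $\Xi_k(s,s')$ is replaced by the average of (5) over all pairs

$$v=\bar y_s\pm Rd_i,\qquad v'=\bar y_{s'}\pm Rd_{i'}.$$

By (12), $|F_k(\varrho)-\pi_{(k-1)/2}^2\varrho|\le|\varrho|^3$. The linear terms average to exactly $b_k^2\pi_{(k-1)/2}^2\bar Q(s,s')$.

Suppose that $\bar Q(s,s)$ and $\bar Q(s',s')$ are bounded as $R\to\infty$. Then $\|v\|_H$ and $\|v'\|_H$ are $R+O(1)$. For $i\ne i'$ the correlation is $O(1/R)$, so the remainder is $b_k^2\,O(1/R)$. The pairs with $i=i'$ form a fraction $R^{-3}$ of all pairs, and each has remainder $b_k^2\,O(R^2)$. The average remainder is therefore $b_k^2\,O(1/R)$.

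By induction on $s\le K_0$, we get $\bar Q\to Q^{\rm lin}$ as $R\to\infty$. For large $R$ the limiting loss is thus below $\delta/2$. Lemma A.7, applied with $w'=w$, transfers this bound to the stochastic iteration. ∎

### B.3 Estimation error (Proof of Corollary 4.1)

*Proof:* By part 1 of Theorem 3.1, the integrals $I=\iint Q$ and $I'=\sum_k\iint\Xi_k$ over the positive quadrant are finite. Since $\mu_k=\mu_0/c$, integrating (6) gives $I=c\nu+\nu I'$.

For $0\le\varrho\le1$ we have $F_k'(0)\varrho\le F_k(\varrho)\le F_k(1)\varrho$. As $Q\ge0$, (12) yields $\Lambda_BI\le\nu I'\le\overline\Lambda_BI$. Hence

$$\frac1{1-\Lambda_B}\le\frac I{c\nu}\le\frac1{1-\overline\Lambda_B}.$$

The derivation of (6), applied to $\|y\|^2$ in place of $y\cdot Hy$, gives

$$\|x_T-x^\star\|^2\to\int e^{-2t\lambda}d\mu_0+\sum_k\int_0^t\!\!\int_0^t\Xi_k(v,v')\int e^{-\lambda(2t-v-v')}d\mu_k\,dv'\,dv.$$

By dominated convergence, only the atom $\mu_0(\{0\})=1-c$ contributes as $t\to\infty$. The limit is $(1-c)(1+I'/c)=(1-c)I/(c\nu)$, which proves the corollary. ∎
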